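# Kac meets Loschmidt and Dvoretzky: an ergodic theorem for all starting points at once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Kac's walk on $\mathbb S^{d-1}$ when the starting point is chosen by an adversary who already knows every rotation. The adversary can spoil any one snapshot of the walk, but not its trajectory. Record one updated coordinate, scaled by $\sqrt d$, at each of $T$ steps, where $d\log d\le T\le d^3$. We show that the worst-case distance from the empirical law of this record to the Gaussian has expectation of order $\sqrt{d/T}+d\log d/T$. Moreover, with high probability, no starting point keeps the walk out of equilibrium for more than $O(d\log d)$ of the first $d^3$ steps. As a consequence, for $\epsilon\ge C/d$, the walk embeds all of $\ell_2^d$ into $\ell_1^{O(d/\epsilon^2)}$ with distortion $1+\epsilon$, in time $O(\epsilon^{-2}d+\epsilon^{-1}d\log d)$ and with constant memory overhead.

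## 1 Introduction

Kac's walk [14] repeatedly rotates two random coordinates of a vector by a random angle. It models a gas of $d$ colliding particles, with the coordinates as velocities. Pillai and Smith [19] showed that it mixes on the sphere in $O(d\log d)$ steps. Jain, Pillai and Smith [13] used the same coupling to build a fast Johnson–Lindenstrauss transform that runs in place, and this was strengthened in [12]. Pillai, Smith and Vaikuntanathan [20] recently proved that $k$ columns of the walk mix jointly in $\tilde O(kd)$ steps. On the kinetic side, Cortez [4] proved propagation of chaos uniformly in time, and Heydecker [10] obtained pathwise estimates for hard spheres.

In these results the vectors are fixed before the rotations are drawn, or else range over a small set such as the sparse vectors. Some restriction is necessary. The walk is reversible, so anyone who knows the rotations can choose a start whose energy all lands on one particle at a prescribed time. This is Loschmidt's objection to Boltzmann. We ask how far it can be pushed.

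> *If the starting point may depend on the whole future of the walk, how far from equilibrium can the trajectory be made, and for how long?*

Theorems 1.1 and 1.2 answer both parts up to constant factors.

The question also has algorithmic content. The analogue of the Johnson–Lindenstrauss lemma that holds for *every* vector is Dvoretzky's theorem for $\ell_1$: a Gaussian matrix embeds $\ell_2^d$ into $\ell_1^{O(d/\epsilon^2)}$ with distortion $1+\epsilon$ [6, 9]. Applying this matrix takes time $O(d^2/\epsilon^2)$. Fast embeddings into $\ell_1$ go back to Ailon and Chazelle [2], but most concern finite sets; see [5]. For the whole space, Indyk [11] gave an explicit embedding of dimension $d^{1+o(1)}$.

The closest earlier result known to us is due to Cherapanamjeri and Nelson [3]. They stack randomized Hadamard transforms, and show that $O(\epsilon^{-2}d\log^5(d/\epsilon))$ rows reproduce the Gaussian average of a given Lipschitz function, uniformly over the unit ball. Each row costs time $O(\log d)$. For convex Lipschitz functions, we show that $O(\epsilon^{-2}d+\epsilon^{-1}d\log d)$ steps of the unmodified Kac walk do the same, at constant cost per step.

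### 1.1 The observed Kac walk

For $t\ge1$, let $(i_t,j_t)$ be a uniformly random ordered pair of distinct indices, and let $\theta_t$ be a uniform angle, all independent. Let $R_{i,j,\theta}$ denote the rotation of the $(i,j)$-plane by $\theta$. For $x\in\mathbb R^d$, put
$$R_t=R_{i_t,j_t,\theta_t}\cdots R_{i_1,j_1,\theta_1},\qquad V_t(x)=\sqrt d\,R_tx,\qquad Z_t(x)=V_t(x)[i_t].$$
Thus $Z_t(x)$ is the velocity of a particle that has just collided. We may write $Z_t(x)=\langle\mathbf r_t,x\rangle$, where $\|\mathbf r_t\|=\sqrt d$.

Let $g$ be a standard Gaussian. We measure the distance of a probability measure $\mu$ on $\mathbb R$ from equilibrium by
$$\rho(\mu)=\sup\Big\{\Big|\int f\,d\mu-\mathbb Ef(g)\Big|:\ f\text{ convex and 1-Lipschitz}\Big\}.$$
The speeds of the whole gas at time $t$ are described by
$$\mu_t^x=\frac1{2d}\sum_{i=1}^d\big(\delta_{V_t(x)[i]}+\delta_{-V_t(x)[i]}\big).$$

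### 1.2 Algorithm and Main Results

The following algorithm thins the record by Bernoulli sampling, much as the augmented walk of [13] thins its coordinates.

**Algorithm 1:** Fast Dvoretzky via the observed Kac walk

```
Set m = ⌈C₁d/ε²⌉ and T = m + ⌈C₁(d log d)/ε⌉, with C₁ a large constant.
Sample once: the walk, and independent Bernoulli(m/T) bits b_1, ..., b_T.
On input x:
    for t = 1, ..., T do
        rotate (x[i_t], x[j_t]) by θ_t, in place
        if b_t = 1 then append sqrt(πd/2)·x[i_t]/m to Ψx
```

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for $d\ge C$ and $d\log d\le T\le d^3$,*
$$c\,\omega\ \le\ \mathbb E\sup_{x\in\mathbb S^{d-1}}\rho\Big(\frac1T\sum_{t=1}^T\delta_{Z_t(x)}\Big)\ \le\ C\omega,\qquad\text{where }\ \omega=\sqrt{\frac dT}+\frac{d\log d}T.$$

**Theorem 1.2.** *For every $\alpha\in(0,1/2)$ there is $C_\alpha$ such that, for $d\ge C_\alpha$, with probability at least $1-d^{-6}$,*
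$$\sup_{x\in\mathbb S^{d-1}}\#\{t\le d^3:\rho(\mu_t^x)>\alpha\}\le C_\alpha\,d\log d.$$
*With probability $1-o(1)$, the left side is at least $\lfloor\frac14d\log d\rfloor$.*

**Corollary 1.3.** *Let $d\ge C$ and $C/d\le\epsilon<1$. With probability at least $0.99$, Algorithm 1 defines a linear map $\Psi$ into at most $2m=O(d/\epsilon^2)$ dimensions such that*
$$(1-\epsilon)\|x\|_2\le\|\Psi x\|_1\le(1+\epsilon)\|x\|_2\qquad\text{for all }x\in\mathbb R^d.$$
*Computing $\Psi x$ takes time $O(\epsilon^{-2}d+\epsilon^{-1}d\log d)$ and a constant amount of additional memory.*

**Remark 1.4.**

- Independent Gaussian rows give an error of order $\sqrt{d/T}$. The walk matches this once $T\ge d\log^2d$.
- Theorem 1.1 cannot extend to $T\gg d^3$, since a rescaled coordinate of a uniform point on the sphere is at distance of order $1/d$ from the Gaussian.
- For $\epsilon\le1/\log d$, the running time in Corollary 1.3 is proportional to the length of the output. As in [13], we count real arithmetic operations, and the random choices belong to the description of $\Psi$.
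- A direct union bound over a net cannot prove these results. The vector $e_1$ is untouched for $T$ steps with probability about $e^{-2T/d}$, which is far larger than $e^{-d}$ unless $T\gtrsim d^2$.

### 1.3 Notation and organization

We write $v[i]$ for coordinates, $\|v\|$ for the Euclidean norm, and $\|v\|_{(p)}$ for the Euclidean norm of the $p$ coordinates of largest magnitude. Logarithms are natural, and $\ell=\log d$. The absolute constants $c,C$ may change from line to line and are not optimized. We assume throughout that $d$ is large. The letters $\Sigma,\Sigma',\Sigma_j$ denote independent uniform signed permutation matrices, and $\sigma_1,\sigma_2,\dots$ denote independent random signs. Expectation given the first $t$ steps is written $\mathbb E_t$. Finally,
$$S_t(x)=\big(V_t(x)[i_t]^2+V_t(x)[j_t]^2\big)^{1/2},$$
so that $\mathbb E_{t-1}S_t(x)^2=2\|x\|^2$.

Section 2 collects standard tools. Section 3 shows that, from every starting point, little energy is carried by fast particles. Section 4 turns this one-sided bound into Theorem 1.1, and Section 5 proves the other two results. Routine arguments are deferred to the appendices.

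## 2 Preliminaries

### 2.1 Concentration inequalities

We use Hoeffding's inequality, standard net estimates and the sub-gaussian norm $\|\cdot\|_{\psi_2}$ freely; see [23].

**Lemma 2.1.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz, and let $M$ be the mean or a median of $F(\Sigma v)$. Then*
$$\Pr(|F(\Sigma v)-M|\ge u)\le C\exp(-cu^2/\|v\|_\infty^2).$$

This combines Talagrand's inequality for the signs [22] with its counterpart for permutations [1, Theorem 3.1]. The latter is applied to the average of $F$ over the signs.

Let $\mathcal B=\{y:\frac1d\sum_ie^{d\,y[i]^2}\le2\}$. This convex set contains the cube $\{\|y\|_\infty\le1/(2\sqrt d)\}$.

**Lemma 2.2.** *If $y\in\mathcal B$ and $\|a\|=1$, then $\|\langle a,\Sigma y\rangle\|_{\psi_2}\le C/\sqrt d$.*

*Proof.* Average over the signs, and use negative association of random permutations [15]:
$$\mathbb Ee^{\lambda\langle a,\Sigma y\rangle}=\mathbb E\prod_i\cosh\big(\lambda a[i]\,|y[\pi(i)]|\big)\le\prod_i\frac1d\sum_j\cosh(\lambda a[i]y[j])\le e^{C\lambda^2/d}.\qquad\square$$

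**Lemma 2.3** (Rudelson–Vershynin [21]). *Let $y_1,\dots,y_d\in\mathbb R^{2d}$ satisfy $\|y_i\|_\infty\le b$ and $\|\sum_iy_iy_i^\top\|\le2$. For $p\le d$,*
$$\mathbb E\max_{|I|\le p}\Big\|\sum_i\sigma_i\,y_i[I]\,y_i[I]^\top\Big\|\le Cb\sqrt p\,\ell^2.$$

**Lemma 2.4** (Contraction [16, Theorem 4.12]). *For bounded $\mathcal S\subset\mathbb R^T$,*
$$\mathbb E\sup_{v\in\mathcal S}\Big|\sum_t\sigma_t|v[t]|\Big|\le2\,\mathbb E\sup_{v\in\mathcal S}\Big|\sum_t\sigma_tv[t]\Big|.$$

### 2.2 Coupling and symmetries of the walk

Under the proportional coupling [19, 13], a collision replaces the two squared coordinates by their sum times $(\cos^2\varphi,\sin^2\varphi)$. The uniform angle $\varphi$ is shared by all copies of the walk. Any two copies on the sphere then satisfy [13, Lemma 3.2]
$$\mathbb E\sum_i(X_t[i]^2-Y_t[i]^2)^2\le2e^{-t/2d}.\tag{1}$$

A *long piece* is an independent copy of $R_{\lceil60d\ell\rceil}$, and a *short piece* is one of $R_{\lceil64d\log\ell\rceil}$. Call an orthogonal matrix $U$ *flat* if $\max|U[i,j]|\le\ell/\sqrt d$, and *good* if $\sum_{i,j}U[i,j]^4\le d\ell^{-22}$.

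**Lemma 2.5.** *A long piece is flat except with probability $d^{-25}$. A short piece is good except with probability $\ell^{-8}$.*

**Lemma 2.6.**

1. *Inserting independent signed permutations at deterministic times does not change the joint law of the functions $S_t(\cdot)$ and the multiset-valued functions $\{|V_t(\cdot)[i]|\}_{i\le d}$.*
2. *The sequences $(\mathbf r_t)_t$ and $(\sigma_t\mathbf r_t)_t$ have the same law.*

Both lemmas are proved in Appendix A.

## 3 Sub-gaussian and energy estimates for the Kac walk

Our first goal is to remove the obstruction in Remark 1.4 by discarding one unlikely event that does not depend on the starting point.

**Proposition 3.1.** *There is $\tau\in[d\ell,Cd\ell]$, and a way to insert independent signed permutations into a $\tau$-step walk, with the following property. The resulting matrix $K$ admits an event $\mathcal G$ of probability at least $1-d^{-10}$ such that, for all unit vectors $a,v$ and all $\lambda\in\mathbb R$,*
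$$\mathbb E\big[\exp(\lambda\sqrt d\,\langle a,Kv\rangle)\mid\mathcal G\big]\le e^{C\lambda^2}.$$

Throughout the proof, $\eta=\ell^{-5}$.

### 3.1 Flattening up to logarithms

Call an orthogonal matrix $W$ *spread* if, for every $p$, each $p\times p$ submatrix has norm at most $\ell^4\sqrt{p/d}$.

**Lemma 3.2.** *If $U_1,U_2$ are long pieces, then $U_2\Sigma U_1$ is spread except with probability $d^{-20}$.*

*Proof.* Condition on both pieces being flat, and absorb the permutation into $U_1$. We may assume $p\le d/2$. Let $y_i$ be column $i$ of $U_2$ followed by row $i$ of $U_1$. Then $U_2\operatorname{diag}(\sigma)U_1$ is an off-diagonal block of $\sum_i\sigma_iy_iy_i^\top$.

By Lemma 2.3, the largest norm of a $p\times p$ submatrix has mean at most $C\ell^3\sqrt{p/d}$. As a function of $\sigma$, this quantity is convex and $\ell\sqrt{p/d}$-Lipschitz. Lemma 2.1 and a union bound over $p$ finish the proof. $\square$

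**Lemma 3.3.** *Let $W$ be spread, let $U$ be flat, and let $\|a\|,\|v\|\le1$. Then*

1. $\|\langle a,\Sigma'W\Sigma v\rangle\|_{\psi_2}\le C\ell^5/\sqrt d$;
2. $\Pr\big(\operatorname{dist}(U\Sigma'W\Sigma v,\,8\mathcal B)>2\eta\big)\le C\exp(-cd\ell^{-20})$.

*Proof.* Let $b$ be a $p$-sparse unit vector. The top $p$ coordinates of $W^\top b$ have norm at most $\ell^4\sqrt{p/d}$, so the others are bounded by $\ell^4/\sqrt d$. By Hoeffding's inequality,
$$|\langle b,W\Sigma v\rangle|\le C\ell^{9/2}\sqrt{p/d}$$
except with probability $2e^{-3p\ell}$. A union bound over a $1/2$-net of $(5d)^p$ such vectors gives $\|W\Sigma v\|_{(p)}\le\ell^5\sqrt{p/d}$, except with probability $e^{-p}$. In that case, splitting off the top $p$ coordinates gives
$$W\Sigma v=w'+w'',\qquad\|w'\|\le\ell^5\sqrt{p/d},\qquad\|w''\|_\infty\le\ell^5/\sqrt d,\qquad\|w''\|\le1.\tag{2}$$
Hence $|\langle a,\Sigma'W\Sigma v\rangle|\le3\ell^5\sqrt{p/d}$ except with probability $3e^{-p}$. As $p\le d$ is arbitrary, assertion 1 follows.

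For assertion 2, take $p=\lfloor d\ell^{-20}\rfloor$ in (2), so that $\|w'\|\le\eta$. Given the permutation in $\Sigma'$, the coordinate $(U\Sigma'w'')[i]$ is a Rademacher sum with variance
$$\nu_i^2=\sum_jU[i,j]^2(\Sigma'w'')[j]^2,\qquad\mathbb E\nu_i^2=\|w''\|^2/d.$$
The quantity $\sqrt d\,\nu_i$ is a convex $\ell$-Lipschitz function of $\Sigma'w''$. Therefore
$$\Pr\big(\sqrt d\,|\nu_i-\mathbb E\nu_i|\ge u\big)\le C\exp(-cu^2d\ell^{-12}).\tag{3}$$
So with probability $1-o(1)$, every $\nu_i$ is at most $2/\sqrt d$. When this holds, the average over the signs of $\exp\big(d(U\Sigma'w'')[i]^2/64\big)$ is at most $(7/8)^{-1/2}<1.1$. By Markov's inequality, $U\Sigma'w''\in8\mathcal B$ with probability at least $0.9-o(1)$.

Thus $\operatorname{dist}(U\Sigma'w'',8\mathcal B)$ has median zero. By Lemma 2.1, it exceeds $\eta$ with probability at most $C\exp(-c\eta^2d\ell^{-10})$. $\square$

### 3.2 Removing the logarithms

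Assertion 2 supports a union bound over $\exp(d\ell^{-21})$ vectors. We reach a set of that size in 43 stages. Each stage splits its input into bounded vectors, a negligible remainder, and a vector from a set of smaller entropy. The repeated clipping used below is borrowed from Lyubarskii and Vershynin [17].

**One stage.** Fix $r\in\{0,\dots,42\}$, and put
$$s=d\ell^{-r/2-1/4},\qquad L=\lceil6\ell/\log\ell\rceil,\qquad M_r=U_L\Sigma_L\cdots U_1\Sigma_1,$$
where the $U_j$ are short pieces. The stage has $O(d\ell)$ steps. Except with probability $2^L\ell^{-4L}\le d^{-18}$, at least half of its pieces are good.

Given $v$ with $\|v\|\le4^r$, start from $w=v$. In round $j=1,\dots,L$, do the following.

1. While $\|w\|>\eta$ and some coordinate has $w[i]^2>\|w\|^2/s$, *delete* that coordinate by setting it to zero.
2. Replace $w$ by $U_j\Sigma_jw$.
3. If $\|w\|>\eta$, let $y$ be $w$ with its coordinates clipped at $\pm9\|w\|/\sqrt d$. If $\|w-y\|\le\|w\|/2$, *save* $y$ and replace $w$ by $w-y$. Otherwise the round *fails*.

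**Lemma 3.4.** *Fix the pieces, at least half of them good. Then the final $w$ satisfies $\|w\|\le\eta$, except with probability $e^{-cLs}$.*

*Proof.* Suppose that $U$ is good, $\|w\|=1$ and $\|w\|_\infty^2\le1/s$. Expanding fourth moments, and using $s\ge d\ell^{-22}$,
$$\mathbb E\|U\Sigma w\|_4^4\le\frac1{ds}\sum_{i,j}U[i,j]^4+\frac3{d-1}\le\frac5d.$$
Hence the distance from $U\Sigma w$ to the cube $[-9/\sqrt d,9/\sqrt d]^d$ has mean at most $\sqrt{5/81}<1/4$. By Lemma 2.1, a round with a good piece fails with conditional probability at most $Ce^{-cs}$.

The norm of $w$ never increases, and each save at least halves it. So if the final norm exceeds $\eta$, there were only $O(\log\ell)$ saves, and at least $L/3$ rounds with good pieces failed. This has probability at most $2^L(Ce^{-cs})^{L/3}$. $\square$

The following facts hold whether or not the procedure succeeds.

(a) The $n$-th saved vector satisfies $\|y\|\le4^r2^{1-n}$ and $\|y\|_\infty\le9\cdot4^r2^{1-n}/\sqrt d$.

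(b) Each deletion multiplies $\|w\|^2$ by at most $1-1/s$. So there are at most $k=\lceil Cs\log\ell\rceil$ deletions.

(c) Carry each saved or deleted vector through the remaining matrices of the stage. Then $M_rv$ is the sum of the carried saved vectors, the final $w$, and the sum $z$ of the carried deleted vectors. By (a), $\|z\|\le4^{r+1}$.

By (b), $z$ lies in the span of $k$ out of $Ld$ vectors, and these $Ld$ vectors do not depend on $v$. Intersect the union of all such spans with the ball of radius $4^{r+1}$. The resulting set has an $\eta$-net $\mathcal N_{r+1}$, determined by stage $r$ alone, with
$$\log|\mathcal N_{r+1}|\le k\log(eLd/k)+k\log(C/\eta)\le Cs(\log\ell)^2\le d\ell^{-r/2}.\tag{4}$$

*Proof of Proposition 3.1.* Let $U$ be a long piece, and let $W,W'$ be independent matrices as in Lemma 3.2. With all ingredients independent, set
$$M_{43}=U\Sigma'W\Sigma,\qquad M_{44}=\Sigma'''W'\Sigma'',\qquad K=M_{44}M_{43}\cdots M_0.$$
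Let $\mathcal N_0$ be an $\eta$-net of the unit ball, of size at most $(3/\eta)^d$. Together with (4), this gives $\log|\mathcal N_r|\le d\ell^{(1-r)/2}$ for $0\le r\le43$. Let $\mathcal G$ be the event that:

- $U$ is flat, $W$ and $W'$ are spread, and at least half of the pieces in each stage are good;
- for each $r\le42$ and every input in $\mathcal N_r$, stage $r$ ends with $\|w\|\le\eta$;
- $\operatorname{dist}(4^{-43}M_{43}v,8\mathcal B)\le2\eta$ for every $v\in\mathcal N_{43}$.

The net $\mathcal N_r$ is independent of the ingredients of $M_r$. In stage $r$ we have $Ls\gg d\ell^{(1-r)/2}$, and at the end $d\ell^{-20}\gg d\ell^{-21}$. So Lemmas 3.3 and 3.4, with union bounds, give $\Pr(\mathcal G)\ge1-d^{-10}$.

Now fix a unit vector $v$. Round it to $\mathcal N_0$ and run stage 0. Round the resulting $z$ to $\mathcal N_1$, run stage 1, and continue until reaching a point $v_{43}\in\mathcal N_{43}$. Finally, save the point of $8\cdot4^{43}\mathcal B$ nearest to $M_{43}v_{43}$. We obtain
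$$Kv=\sum_{y\text{ saved}}O_y\Sigma_y\,y+M_{44}\zeta.$$
Here $\Sigma_y$ is the signed permutation immediately following the saving of $y$, and $O_y$ is the product of all later matrices. The vector $\zeta$ collects the remainders and rounding errors. It is independent of $M_{44}$, and $\|\zeta\|\le C\eta$ on $\mathcal G$.

The $n$-th save of stage $r$ occurs at a stopping time. Given the past at that time, $\Sigma_y$ is uniform and independent of $O_y$. By (a) and Lemma 2.2, its contribution to $\langle a,Kv\rangle$ has $\psi_2$-norm at most $C2^{-n}/\sqrt d$. The final saved vector similarly contributes $C/\sqrt d$. By Lemma 3.3, the term $M_{44}\zeta$ contributes at most $C\eta\ell^5/\sqrt d$ on $\mathcal G$. The triangle inequality now gives
$$\|\mathbf 1_{\mathcal G}\langle a,Kv\rangle\|_{\psi_2}\le C/\sqrt d.$$
Since $\mathcal G$ does not involve $\Sigma'''$, the conditional law of $\langle a,Kv\rangle$ is symmetric. The proposition follows. $\square$

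### 3.3 Energy carried by fast particles

**Proposition 3.5.** *Let $d\ell\le T\le d^3$. There is an event $\mathcal E$ of probability at least $1-d^{-5}$ on which, for all $\|x\|\le1$ and all $u\ge0$,*
$$\frac1T\sum_{t=1}^T\Big(S_t(x)^2\mathbf 1_{S_t(x)>u}+\mathbb E_{t-1}\big[S_t(x)^2\mathbf 1_{S_t(x)>u}\big]\Big)\le C\Big(\frac{d\ell}T+e^{-cu^2}\Big).$$

*Proof.* For a vector $y$, let $\mathcal T_u(y)=\sum_iy[i]^2\mathbf 1_{|y[i]|>u}$.

Let $K_1,\dots,K_N$ be independent copies of $K$ conditioned on $\mathcal G$, and let $O_b,B_b$ be fixed orthogonal matrices. Put $n=Nd$, and let $\Xi$ be the $n\times d$ matrix whose $b$-th block is
$$\sqrt d\,B_bK_bO_{b-1}K_{b-1}\cdots O_1K_1O_0.$$
For unit vectors $a,x$, successive conditioning and Proposition 3.1 give $\mathbb Ee^{\lambda\langle a,\Xi x\rangle}\le e^{C\lambda^2}$. By a net argument, except with probability $e^{-d}$, every nonempty set $I$ of rows satisfies
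$$\|\Xi_I\|^2\le C_0\big(d+|I|\log(en/|I|)\big).$$
Apply this to $I=\{i:|(\Xi x)[i]|>u\}$. Use $u^2|I|\le\mathcal T_u(\Xi x)$, and the inequality $k\log(en/k)\le\gamma k+ne^{-\gamma}$ with $\gamma=u^2/(2C_0)$. This gives
$$\mathcal T_u(\Xi x)\le C\big(d+Nde^{-cu^2}\big)\qquad\text{for all }\|x\|\le1,\ u\ge0.\tag{5}$$

Divide time into blocks of length $\tau$. The *depth* of a collision is the length of the longest increasing sequence of collisions in its block that ends with it and whose consecutive members share a particle. A block has a collision of depth $k$ with probability at most $\binom\tau k(4/d)^{k-1}$. So all depths are at most $C\ell$, except with probability $d^{-10}$.

Collisions of equal depth involve disjoint pairs, and performing the collisions in order of depth changes none of their outputs. Hence the outputs of the depth-$k$ collisions are distinct coordinates of one orthogonal image of the block's initial state. In particular, the first block contributes at most $Cd\ell$ to the sum in the proposition.

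Next consider the even blocks, of which there are $N\le T/\tau$. By Lemma 2.6, we may turn every odd block into a copy of $K$. Condition on their events $\mathcal G$, at a cost of $d^{-8}$ in probability, and condition on the even blocks. Let $O_b$ be the matrix of block $2b$, with $O_0=I$. Note that
$$(v^2+w^2)\mathbf 1_{v^2+w^2>u^2}\le2\,\mathcal T_{u/\sqrt2}\big((v,w)\big).$$

- For each $k\le C\ell$, apply (5) with $B_b$ the product of the collisions of depth at most $k$ in block $2b$. Summing over $k$ bounds the realized terms by $C(d\ell+Te^{-cu^2})$.
- The conditional term at time $t$ is at most $(4/d)\,\mathcal T_{u/\sqrt2}(V_{t-1}(x))$. For each $0\le k<\tau$, apply (5) with $B_b$ the product of the first $k$ steps of block $2b$. Summing over $k$ gives the same bound.

This uses (5) only $O(d\ell)$ times. The odd blocks after the first are treated in the same way, with $O_0$ the matrix of the first block. $\square$

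From now on, let $A=C\sqrt{\log(4/\omega)}\ge1$, with $C$ large enough that $e^{-cA^2}\le\omega$. Put
$$H_t(x)=\big(1+\min\{S_t(x),2A\}\big)^4.$$
A bar will denote the average over $t=1,\dots,T$. On $\mathcal E$, for all $\|x\|\le1$,
$$\overline{S_t^2\mathbf 1_{S_t>A}}+\overline{\mathbb E_{t-1}[S_t^2\mathbf 1_{S_t>A}]}\le C\omega,\qquad\overline{S_t^2}+\overline{H_t^4}+\overline{\mathbb E_{t-1}H_t^4}\le C.\tag{6}$$
For the bounds on $H_t$, integrate Proposition 3.5 against $u^{13}\,du$ over $[0,2A]$, and use $A^{14}\omega\le C$.

## 4 Proof of Theorem 1.1

For $\lambda\in2^{\mathbb Z}$, let $\mathcal D_\lambda=\{z:\lambda/2<\|z\|\le\lambda\}$. All sums over $\lambda$ are dyadic. The bounds (6) yield the following martingale estimate by a standard chaining argument, given in Appendix B.

**Lemma 4.1.** *Let $\Lambda\ge1$, and let $G_t(y)$, $y\in\mathcal D_1$, be adapted to the walk. Suppose that $|G_t(y)|\le CH_t(y)$ and*
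$$|G_t(y)-G_t(y')|\le C\Lambda\big(H_t(y)+H_t(y')\big)\big(S_t(y-y')+\|y-y'\|\big).$$
*Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{y\in\mathcal D_1}\big|\overline{G_t(y)-\mathbb E_{t-1}G_t(y)}\big|\Big]\le C\omega\log(2\Lambda).$$

### 4.1 A Markov chain on frequencies

We follow the characteristic function of the gas. This is the classical approach to the limiting Kac–Boltzmann equation [18, 8]; here it is applied to the finite system, path by path. For $z\ne0$, define
$$\phi_t(z)=\frac1d\sum_i\cos\big(V_t(z)[i]\big),\qquad\Gamma(z)=e^{-\|z\|^2/2},\qquad h=1-\Gamma,\qquad u_t=\frac{\phi_t-\Gamma}h.$$
We have $h(z)\asymp\min\{1,\|z\|^2\}$. Taylor expansion and $\|V_t(z)\|^2=d\|z\|^2$ give
$$|u_t(z)|\le C\min\{1,d\|z\|^2\}.\tag{7}$$

Averaging over the next pair and angle,
$$\mathbb E_t\cos Z_{t+1}(z)=\mathbb E_\theta\big[\phi_t(z\sin\theta)\,\phi_t(z\cos\theta)\big]+E_t(z).\tag{8}$$
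By symmetry, we may take $\theta$ uniform on $[0,\pi/4]$. The term $E_t$ accounts for the two particles being distinct. It equals $-1/(d-1)$ times the $\theta$-average of the covariance, over a uniform index $i$, of $\cos(V_t(z)[i]\sin\theta)$ and $\cos(V_t(z)[i]\cos\theta)$. Hence
$$|E_t(z)|\le\frac C{d^2}\sum_i\min\{1,V_t(z)[i]^4\}.\tag{9}$$

Write the main term of (8) as $\Gamma+hQ_t$, and put $\beta=h(z\sin\theta)/h(z)$. The identity
$$h(z)=h(z\sin\theta)+\Gamma(z\sin\theta)\,h(z\cos\theta)$$
gives
$$Q_t(z)=\mathbb E_\theta\big[\beta\,\phi_t(z\cos\theta)\,u_t(z\sin\theta)+(1-\beta)\,u_t(z\cos\theta)\big].\tag{10}$$
In particular, $|Q_t|\le P|u_t|$, where $P$ is the Markov kernel
$$Pw(z)=\mathbb E_\theta\big[\beta\,w(z\sin\theta)+(1-\beta)\,w(z\cos\theta)\big].$$

**Lemma 4.2.** *Fix a ray from the origin. On its part with $\|z\|\le\lambda$, let $w\ge0$ be bounded and tend to zero at the origin. Suppose that $w\le Pw+n_{\lambda'}$ on $\mathcal D_{\lambda'}$ for each $\lambda'\le\lambda$, where $n_{\lambda'}\ge0$. Then $w\le12\sum_{\lambda'\le\lambda}n_{\lambda'}$.*

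*Proof.* The chain with kernel $P$ moves towards the origin along the ray. Since $h$ is a concave function of $\|z\|^2$, we have $\beta\ge\sin^2\theta$. So each step divides the norm by at least $\sqrt2$ with probability at least $\mathbb E\sin^2\theta=\frac12-\frac1\pi>\frac16$. The chain therefore converges to the origin, and visits each shell at most 12 times in expectation. Now iterate the hypothesis. $\square$

Let $\Delta_t=d(\phi_t-\phi_{t-1})$. Then $\mathbb E_{t-1}\Delta_t=2(\mathbb E_{t-1}\cos Z_t-\phi_{t-1})$, and so
$$\frac d2(u_t-u_{t-1})=Q_{t-1}-u_{t-1}+\frac{E_{t-1}}h+\frac{\Delta_t-\mathbb E_{t-1}\Delta_t}{2h}.\tag{11}$$
Under a bar, the unindexed symbols $u,Q,E$ are evaluated at time $t-1$. Define
$$\mathcal M_n=\overline{u^n(\Delta_t-\mathbb E_{t-1}\Delta_t)}\big/h\qquad(n=0,1),$$
$$\operatorname{Err}=|\mathcal M_0|+|\mathcal M_1|+\frac{\overline{|E|}}h+\frac dT\big(|u_0|+|u_T|\big)+\frac{\overline{\Delta_t^2}}{dh^2},$$
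and, for $\lambda\ge1$,
$$N_\lambda=\sup_{x\in\mathbb S^{d-1}}\ \sum_{\lambda'\le\lambda}\ \sup_{\lambda'/2<\xi\le\lambda'}\operatorname{Err}(\xi x).$$

**Lemma 4.3.** *If $\lambda\ge1$ and $\|z\|\le\lambda$, then $|\overline Q(z)|\le CN_\lambda\log(2\lambda)$.*

*Proof.* Multiply (11) by $2u_{t-1}$. The left side becomes
$$\frac d2(u_t^2-u_{t-1}^2)-\frac{\Delta_t^2}{2dh^2}.$$
By Jensen's inequality, $2uQ\le u^2+P(u^2)$. Averaging over time and using (7) gives
$$\overline{u^2}\le P\,\overline{u^2}+C\operatorname{Err}.$$
By Lemma 4.2, $\overline{u^2}\le CN_\lambda$ throughout the ball of radius $\lambda$.

Next substitute $\phi_t=\Gamma+hu_t$ in (10), and average over time. The terms linear in $u$ are bounded by $P|\overline u|$. By Cauchy–Schwarz, the quadratic term is at most $Ch(z)N_\lambda$. Thus
$$|\overline Q|\le P|\overline u|+ChN_\lambda.$$
Averaging (11) itself gives $|\overline u|\le|\overline Q|+\operatorname{Err}$. Finally, $\sum_{\lambda'\le\lambda}\sup_{\mathcal D_{\lambda'}}h\le C\log(2\lambda)$. A second application of Lemma 4.2 bounds $|\overline u|$, and hence $|\overline Q|$, by $CN_\lambda\log(2\lambda)$. $\square$

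### 4.2 The error terms

**Lemma 4.4.** *For $\lambda\ge1$, we have $\mathbb E[\mathbf 1_{\mathcal E}N_\lambda]\le C\omega\log^2(2\lambda)$.*

*Proof.* We use $1/d\le\omega$ throughout. Write $\Delta_t(z)=D(\mathbf v)$, where $\mathbf v=(V_{t-1}(z)[i_t],V_{t-1}(z)[j_t])$ has length $S_t(z)$, and $D$ depends on $\theta_t$. Conservation of energy cancels the quadratic terms of the four cosines in $D$. Therefore
$$|D(\mathbf v)|\le C\min\{1,\|\mathbf v\|^4\},\qquad\|\nabla D(\mathbf v)\|\le C\min\{1,\|\mathbf v\|^3\}.\tag{12}$$
The gradients of $\phi_t$ and $\Gamma$ have norm at most $\min\{1,\|z\|\}$. So for $n=0,1$ and any dyadic $\lambda'$, the weight
$$J(y)=\min\{1,\lambda'^2\}\,\frac{u_{t-1}(\lambda'y)^n}{h(\lambda'y)}$$
is bounded by $C$ and is $C\max\{1,\lambda'\}$-Lipschitz on $\mathcal D_1$.

*Shells with $\lambda'>1$.* Apply Lemma 4.1 to $J(y)\Delta_t(\lambda'y)$, with $\Lambda=\lambda'$. The martingale terms contribute $C\omega\log(2\lambda')$ in expectation. The other terms are at most $C(1/d+d/T)$. Summing over $1<\lambda'\le\lambda$ gives $C\omega\log^2(2\lambda)$.

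*Shells with $\lambda'\le1$.* Put $\psi_{\lambda'}(v)=\min\{\lambda'^2v^4,\lambda'^{-2}\}$, so that
$$\sum_{\lambda'\le1}\psi_{\lambda'}(v)\le Cv^2.\tag{13}$$
For $z=\xi x\in\mathcal D_{\lambda'}$ with $\|x\|=1$, (12) gives $|\Delta_t(z)|/h(z)\le C\psi_{\lambda'}(S_t(x))$. We sum each part of $\operatorname{Err}$ over these shells, on the event $\mathcal E$ and uniformly in $x$.

- By (9) and (13), the terms $\overline{|E|}/h$ sum to at most $C/d$.
- By (7), the boundary terms sum to at most $Cd\ell/T$.
- By (13), the terms $\overline{\Delta_t^2}/(dh^2)$ sum to at most $C\overline{S_t^4}/d$. Since $S_t^2\le d$, we have $S_t^4/d\le H_t/d+S_t^2\mathbf 1_{S_t>A}$. So this sum is at most $C\omega$, by (6).

For the martingale terms, let $\chi$ equal 1 on $[0,A]$, vanish on $[2A,\infty)$, and be linear in between. Split $\Delta_t(\lambda'y)$ using the factors $\chi(S_t(y))$ and $1-\chi(S_t(y))$.

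By (12), the function $\mathbf v\mapsto\lambda'^{-4}D(\lambda'\mathbf v)\chi(\|\mathbf v\|)$ and its gradient are bounded by $C(1+\min\{\|\mathbf v\|,2A\})^4$. So Lemma 4.1 applies with $\Lambda=1$ to
$$G_t(y)=J(y)\,\lambda'^{-4}\Delta_t(\lambda'y)\,\chi(S_t(y)).$$
The first part thus contributes $C\lambda'^2\omega$ in expectation, which sums to $C\omega$.

The second part vanishes unless $S_t(x)>A$. By (13), its sum over the shells is at most a constant times the first expression in (6), and hence at most $C\omega$. $\square$

### 4.3 Putting everything together: the upper bound

By (8),
$$\overline{\cos Z_t}-\Gamma=h\overline Q+\overline E+\overline{\cos Z_t-\mathbb E_{t-1}\cos Z_t}.$$
Lemmas 4.3 and 4.4 control the first two terms. To control the last term on $\mathcal D_\lambda$ for $\lambda>1$, apply Lemma 4.1 to $\cos Z_t(\lambda y)$. For $\lambda\le1$, apply it to $\lambda^{-2}(1-\cos Z_t(\lambda y))\chi(S_t(y))$. The part removed by $\chi$ contributes at most $C\lambda^2\omega$, by (6). Altogether,
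$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{z\in\mathcal D_\lambda}\big|\overline{\cos Z_t(z)}-\Gamma(z)\big|\Big]\le\begin{cases}C\omega\lambda^2,&\lambda\le1,\\ C\omega\log^3(2\lambda),&\lambda>1.\end{cases}\tag{14}$$

Up to an additive constant, every convex 1-Lipschitz function is a mixture of the functions $|v-b|-|b|$ and their limits $\pm v$. So $\rho$ may be computed using only the test functions $|v-b|$. We split these into even and odd parts.

The even part is
$$\frac{|v-b|+|v+b|}2=\frac2\pi\int_0^\infty\frac{1-\cos(\xi v)\cos(\xi b)}{\xi^2}\,d\xi.$$
By (14), its error on $\mathcal E$, maximized over $x$ and $b$, has expectation at most
$$C\omega\Big(\sum_{\lambda\le1}\lambda+\sum_{\lambda>1}\frac{\log^3(2\lambda)}\lambda\Big)\le C\omega.$$
Since $|Z_t|\le\sqrt d$, the complement of $\mathcal E$ contributes at most $Cd^{-9/2}$.

The odd part $o_b(v)=\frac12(|v-b|-|v+b|)$ has Gaussian mean zero. As $|Z_t|\le\sqrt d$, it suffices to consider $|b|\le\sqrt d$. By Lemmas 2.6 and 2.4,
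$$\mathbb E\sup_{x,b}\Big|\sum_to_b(Z_t(x))\Big|=\mathbb E\sup_{x,b}\Big|\sum_t\sigma_t\,o_b(Z_t(x))\Big|\le2\,\mathbb E\sup_{x,b}\Big|\sum_t\sigma_t\big(\langle\mathbf r_t,x\rangle-b\big)\Big|\le4\sqrt{dT}.$$
Dividing by $T$ completes the proof of the upper bound.

### 4.4 The lower bound

Take $f(v)=v$. By Lemma 2.6 and the Khintchine–Kahane inequality,
$$\mathbb E\sup_x|\overline{Z_t(x)}|=\frac1T\,\mathbb E\Big\|\sum_t\sigma_t\mathbf r_t\Big\|\ge c\sqrt{d/T}.$$

Next take $f(v)=|v|$. For every realization of the walk, the average of $|Z_t(x)|$ over the sphere is the same number $\kappa\ge1/2$. Hence $\sup_x\overline{|Z_t(x)|}\ge\kappa$.

Under the proportional coupling, $Z_t(x)^2$ is a random linear function of $(x[i]^2)_i$. By concavity of the square root and symmetry,
$$\mathbb E|Z_t(x)|\ge\sum_ix[i]^2\,\mathbb E|Z_t(e_i)|=\mathbb E|Z_t(e_1)|.$$
Averaging over $x$ shows that $\mathbb E|Z_t(e_1)|\le\kappa$ for every $t$.

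Let $n_t$ count the particles reached from particle 1 by a chain of collisions up to time $t$. Then
$$\mathbb En_t\le(1+2/d)^t\le\sqrt d\qquad\text{for }t\le d\ell/4.\tag{15}$$
For these $t$, we have $\Pr(Z_t(e_1)\ne0)\le2/\sqrt d$ and $\mathbb EZ_t(e_1)^2=1$. So $\mathbb E|Z_t(e_1)|\le2d^{-1/4}$. Consequently,
$$\mathbb E\Big[\sup_x\overline{|Z_t(x)|}-\overline{|Z_t(e_1)|}\Big]\ge c\,d\ell/T.$$
The left side is at most twice the expectation in Theorem 1.1, which completes the proof. $\square$

## 5 Proofs of Theorem 1.2 and Corollary 1.3

*Proof of Theorem 1.2.* It suffices to prove the upper bound with $C\alpha$ in place of $\alpha$. For $b\ge0$, let
$$F_b(y)=\frac1d\sum_i\big(\sqrt d\,|y[i]|-b\big)_+,\qquad\varrho(y)=\sup_{b\ge0}\big|F_b(y)-\mathbb E(|g|-b)_+\big|.$$
Then $\rho(\mu_t^x)=\varrho(R_tx)$. Each $F_b$ is convex and 1-Lipschitz in $y$, is 1-Lipschitz in $b$, and is at most $1/b$ on the unit ball. So $O(\alpha^{-2})$ values of $b$ determine $\varrho$ up to $C\alpha$.

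Let $U$ be flat, let $K$ be conditioned on $\mathcal G$, and let $v$ be a unit vector. We claim that
$$\Pr\big(\varrho(U\Sigma Kv)>C\alpha\big)\le e^{-c_\alpha d}.\tag{16}$$
By Proposition 3.1 and a net argument, $\|Kv\|_{(p)}^2\le C(p/d)\log(ed/p)$ except with probability $e^{-p}$. Choose $p/d$ to be a small constant depending on $\alpha$. Then $Kv=w'+w''$, where $\|w'\|\le\alpha$, $\|w''\|_\infty\le C_\alpha/\sqrt d$ and $1-\alpha\le\|w''\|\le1$.

Given the permutation in $\Sigma$, each coordinate of $\sqrt d\,U\Sigma w''$ is a Rademacher sum with coefficients at most $C_\alpha\ell/\sqrt d$. By (3), its variance is $\|w''\|^2+o(1)$ in probability. Its second moment is at most 1, so the central limit theorem gives
$$\mathbb EF_b(U\Sigma w'')=\mathbb E\big(\|w''\|\,|g|-b\big)_++o(1),$$
uniformly in $U$ and $w''$. Applying Lemma 2.1 at each of the chosen values of $b$ proves (16).

Let $\tau'=O(d\ell)$ be the number of steps in $U\Sigma K$, where $U$ is now a long piece. Fix a residue class of times modulo $\tau'$. By Lemma 2.6, we may assume that the walk between consecutive times of this class is a copy of $U\Sigma K$. Condition on $\mathcal G$ and on flatness in each of the $N\le d^3/\tau'$ copies. This costs at most $2Nd^{-10}$ in probability.

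For fixed $x$, (16) shows that $k$ of these copies end with $\varrho>C\alpha$ with probability at most $(Ne^{-c_\alpha d})^k$. Take $k$ to be a large constant depending on $\alpha$. A union bound over an $\alpha$-net of the sphere then has total probability at most $e^{-d}$. Since $x\mapsto\varrho(R_tx)$ is 1-Lipschitz, the conclusion extends to all $x$. Summing over the $\tau'$ classes gives at most $(k+1)\tau'$ bad times, except with probability $d^{-6}$.

For the lower bound, (15) shows that with probability at least $1-d^{-1/4}$, we have $n_t\le d^{3/4}$ for all $t\le d\ell/4$. At these times $F_0(R_te_1)\le d^{-1/8}$, and so $\rho(\mu_t^{e_1})>1/2$. $\square$

*Proof of Corollary 1.3.* The hypotheses ensure that $d\ell\le T\le d^3$ and $\omega\le2\epsilon/\sqrt{C_1}$. For a unit vector $x$,
$$\sqrt{2/\pi}\,\|\Psi x\|_1=\overline{|Z_t(x)|}+\frac1m\sum_t\Big(b_t-\frac mT\Big)|Z_t(x)|.$$
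By Theorem 1.1, the largest deviation of the first term from $\mathbb E|g|=\sqrt{2/\pi}$ has mean at most $C\omega$. By symmetrization and Lemma 2.4, the largest absolute value of the second term has mean at most
$$\frac4m\,\mathbb E\Big\|\sum_t\sigma_tb_t\mathbf r_t\Big\|\le4\sqrt{d/m}.$$
For large $C_1$, Markov's inequality gives the distortion bound, and Chebyshev's inequality gives $\sum_tb_t\le2m$. Each step takes constant time and overwrites only two coordinates of $x$. $\square$

## References

[1] R. Adamczak, D. Chafaï, and P. Wolff. Circular law for random matrices with exchangeable entries. *Random Structures & Algorithms*, 2016.

[2] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.

[3] Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. *STOC*, 2022. arXiv:2203.01599.

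[4] R. Cortez. Uniform propagation of chaos for Kac's 1D particle system. arXiv:1606.06330.

[5] S. Dirksen, S. Mendelson, and A. Stollenwerk. Fast metric embedding into the Hamming cube. arXiv:2204.04109.

[6] T. Figiel, J. Lindenstrauss, and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.

[7] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

[8] E. Gabetta, G. Toscani, and B. Wennberg. Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. *J. Stat. Phys.*, 1995.

[9] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[10] D. Heydecker. Pathwise convergence of the hard spheres Kac process. arXiv:1801.05791.

[11] P. Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. *STOC*, 2007.

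[12] V. Jain, N. S. Pillai, A. Sah, M. Sawhney, and A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. *Ann. Appl. Probab.*, 2022.

[13] V. Jain, N. S. Pillai, and A. Smith. Kac meets Johnson and Lindenstrauss: a memory-optimal, fast Johnson–Lindenstrauss transform. Preprint, 2020.

[14] M. Kac. Foundations of kinetic theory. *Proc. Third Berkeley Symposium*, 1956.

[15] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory*, 2010.

[18] H. P. McKean. Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Arch. Rational Mech. Anal.*, 1966.

[19] N. S. Pillai and A. Smith. Kac's walk on $n$-sphere mixes in $n\log n$ steps. *Ann. Appl. Probab.*, 2017.

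[20] N. S. Pillai, A. Smith, and V. Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374.

[21] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

[22] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs of Lemmas 2.5 and 2.6

*Proof of Lemma 2.5.* Couple a column $X_t$ of the walk with a stationary copy $Y_t$. For a long piece, (1) gives $\max_i|X_t[i]^2-Y_t[i]^2|\le1/d$, except with probability $2d^{-28}$. Also $\max_iY_t[i]^2\le(\ell^2-1)/d$, except with probability $2de^{-c\ell^2}$. A union bound over the columns gives flatness.

For a short piece, (1) and $\mathbb E\|Y_t\|_4^4\le3/d$ give
$$\mathbb E\sum_{i,j}U[i,j]^4\le4d\ell^{-32}+6\le d\ell^{-30}.$$
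Now apply Markov's inequality. $\square$

*Proof of Lemma 2.6.* Conjugating $R_{i,j,\theta}$ by a fixed signed permutation relabels the pair and possibly negates the angle. This preserves its law. So the walk with insertions equals $P_tR'_t$, where $P_t$ is the product of the matrices inserted so far and $R'_t$ is a standard walk. Assertion 1 follows.

For assertion 2, fix the signs $\sigma_t$ and the pairs. We construct new angles for which the walk becomes $D_tR_t$, where $D_t$ is a diagonal sign matrix with $D_t[i_t,i_t]=\sigma_t$. Start from $D_0=I$. We have
$$R_{i_t,j_t,\pm\theta_t}D_{t-1}=D_{t-1}R_{i_t,j_t,\theta_t},$$
with the sign determined by $D_{t-1}$. Adding $\pi$ to the angle flips both output signs, and we do so when necessary. None of these choices depends on the angles, so the new angles are again independent and uniform. $\square$

## B Proof of Lemma 4.1

Freedman's inequality [7] has the following consequence. If $M^1,\dots,M^N$, with $N\ge2$, are martingales started at zero with increments bounded by $b$, then
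$$\mathbb E\max_j|M^j_T|\,\mathbf 1\{\langle M^j\rangle_T\le v\}\le C\big(\sqrt{v\log N}+b\log N\big).\tag{17}$$
Here $\langle M\rangle$ is the predictable quadratic variation. In our setting, $b=CA^4$.

Multiplying the two hypotheses of the lemma gives
$$|G_t(y)-G_t(y')|^2\le C\Lambda\big(H_t(y)+H_t(y')\big)^2\big(S_t(y-y')+\|y-y'\|\big).$$
By Cauchy–Schwarz and (6), on $\mathcal E$,
$$\sum_t\mathbb E_{t-1}G_t(y)^2\le CT,\qquad\sum_t\mathbb E_{t-1}|G_t(y)-G_t(y')|^2\le CT\Lambda\|y-y'\|.$$

For $0\le k\le n=\lceil\log_4(4/\omega)\rceil$, take a $4^{-k}/\Lambda$-net of $\mathcal D_1$ whose cardinality has logarithm at most $Cd(k+\log(2\Lambda))$. By the second hypothesis, Cauchy–Schwarz and (6), replacing $y$ by its nearest point in the finest net changes the average by at most $C4^{-n}\le C\omega$ on $\mathcal E$.

Apply (17) to the coarsest net, and to the links from each net to the preceding one. The remaining contribution is at most
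$$\frac CT\sum_{k=0}^n\Big(\sqrt{T4^{-k}d\,(k+\log(2\Lambda))}+A^4d\,(k+\log(2\Lambda))\Big)\le C\Big(\sqrt{\frac dT}+A^4n^2\frac dT\Big)\log(2\Lambda).$$
Since $d/T\le\omega^2$ and $A^4n^2\omega\le C$, this is at most $C\omega\log(2\Lambda)$. $\square$
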